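# Variance Competitiveness for Cone-Valued Monotone Estimation: Polyhedral or Unbounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone estimation problems (MEPs) model estimation from coordinated samples. For a scalar function, a single nonnegative unbiased estimator has, on every data vector, an expected square within a constant factor of the best possible. The best such constant is the *universal ratio*.

We ask what becomes of this ratio when several quantities are estimated together and every estimate must lie in a convex cone $C$, such as the metrics or the positive semidefinite matrices. We show that it is finite if and only if $C$ is polyhedral. We also determine it for every cone, up to an absolute constant: it is $\Theta(\kappa^2)$ for a geometric parameter $\kappa$ of $C$. When the sample reveals the data for all seeds up to $\varepsilon$, the ratio is $\Theta(\min\{\kappa^2,\varepsilon^{-1/2}\})$. All non-polyhedral cones, in all dimensions, therefore have the same rate $\varepsilon^{-1/2}$. For metrics on $r$ points, the universal ratio is $2^{\Theta(r^2)}$.

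## 1 Introduction

A sampling scheme on a data domain $\mathbf V$ draws a uniform *seed* $u\in(0,1]$. On data $v$, it reveals $u$ and the set $S^*(u,v)$ of data vectors that would produce the same sample. For each $u$, these sets partition $\mathbf V$. The scheme is *monotone* if $S^*(u,v)$ can only shrink as $u$ decreases. A *monotone estimation problem* [4] asks for an unbiased nonnegative estimator of a given function $f\ge0$ of the data. The main example is coordinated Probability Proportional to Size (PPS) sampling, where $v$ lists the values of one key in several data sets and the entries that are at least $u$ are sampled.

Usually no estimator has minimum variance on all data. Cohen and Kaplan [6] therefore compared the expected square of an estimator on each $v$ with the least that any unbiased nonnegative estimator attains on $v$. Their J estimator is always within a factor of 84, and Cohen's L\* estimator [4] is within a factor of 4. In [5], Cohen named the best factor achievable for all MEPs the *universal ratio*, and placed it between 1.44 and 3.375.

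Nonnegativity is required because estimates are used in place of true values. When several quantities are estimated together, the same reason calls for more. Estimated $L_1$ distances between $r$ data sets should satisfy the triangle inequality. An estimated Gram matrix should be positive semidefinite. Each requirement says that the estimate lies in a convex cone $C$, and so it is preserved when estimates are summed over keys. An early instance is in Cohen, Kaplan and Sen [7], whose estimate of a maximum is never below their estimate of the minimum.

Define the universal ratio $R(C)$ by requiring both the estimator and its competitors to be unbiased and $C$-valued. To our knowledge, it has not been studied. We ask two questions.

> - For which cones is $R(C)$ finite, and how large is it?
> - Suppose the data is fully revealed whenever $u\le\varepsilon$, as happens when inclusion probabilities are at least $\varepsilon$. The inverse-probability estimator then has ratio at most $1/\varepsilon$. What is the best ratio $R_\varepsilon(C)$ that can be guaranteed?

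We answer both in terms of a parameter $\kappa\in[1,\infty]$, defined in Section 2, which measures how well the operation $(y-w)^+$ can be imitated in $C$. It equals 1 for an orthant and is finite exactly for polyhedral cones. The estimators of Section 3 and the lower bound of Section 4 give, for every cone and every $\varepsilon\in(0,1)$,

$$
\kappa^2\le R(C)\le 96\,\kappa^2,\qquad
\tfrac19\min\{\kappa^2,\varepsilon^{-1/2}\}\le R_\varepsilon(C)\le 96\min\{\kappa^2,\varepsilon^{-1/2}\}. \tag{1}
$$

In particular, no constant ratio is possible for $2\times2$ semidefinite matrices, or for the isomorphic cone of squared Euclidean distances on three points. The cause is the demand for exact membership: Section 3 also obtains ratio $O(\gamma^{-2})$ for every cone if estimates may leave $C$ by a relative distance $\gamma$. In Section 4.1 we show that the ratio for metrics on $r$ points is $2^{\Theta(r^2)}$. The proof constructs an extreme ray of the metric cone with a triangle whose slack is positive but only $2^{-\Omega(r^2)}$ times the diameter.

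Earlier work on range-preserving unbiased estimation, such as [9, 13], asks whether an estimator exists. In our lower bounds good estimators exist for each data vector, but none is good for all of them. The obstruction is the absence of greatest lower bounds, which for semidefinite matrices goes back to Kadison [11]. The parameter $\kappa$ is a relative of Hoffman's error-bound constant [10], and its finiteness criterion is in the spirit of the characterization of polyhedra by Walkup and Wets [14].

## 2 Preliminaries

Throughout, $C\subset\mathbb R^d$ is a closed convex cone that has nonempty interior and contains no line. We write $x\preceq y$ when $y-x\in C$. We fix a *monotone* norm, meaning that $0\preceq x\preceq y$ implies $\|x\|\le\|y\|$. Examples are the entrywise $\ell_p$ norms for metrics, and the trace, Frobenius and spectral norms for semidefinite matrices. Every such cone has a monotone norm, and finiteness of $R(C)$ does not depend on the norm.

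Let $f:\mathbf V\to C$. An estimator $\hat f(u,v)$ may depend on $v$ only through $S^*(u,v)$. It is *valid* if it takes values in $C$ and $\int_0^1\hat f(u,v)\,du=f(v)$ for all $v$. Put

$$
Q(\hat f,v)=\int_0^1\|\hat f(u,v)\|^2du,\qquad \mathrm{OPT}(v)=\inf_{\hat f\text{ valid}}Q(\hat f,v).
$$

An estimator is *$c$-competitive* if $Q(\hat f,v)\le c\,\mathrm{OPT}(v)$ for all $v$. We consider only MEPs in which every $\mathrm{OPT}(v)$ is finite. The ratio $R(C)$ is the infimum of the $c$ for which all of them have a valid $c$-competitive estimator. The ratio $R_\varepsilon(C)$ is defined in the same way over the MEPs with $S^*(\varepsilon,v)=\{v\}$ for all $v$.

**Lower bound sets.** In place of the lower bound function of [6], we use

$$
K(u,v)=\{x\in C: x\preceq f(z)\text{ for all }z\in S^*(u,v)\},\qquad D(u,v)=\min_{x\in K(u,v)}\|f(v)-x\|.
$$

The set $K(u,v)$ is compact, contains $0$, is determined by the outcome, and grows as $u$ decreases. Let $I_j=(2^{-j-1},2^{-j}]$.

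**Lemma 2.1.** *For all $u$ and $v$,*

$$
\|f(v)\|^2\le \mathrm{OPT}(v),\qquad D(u,v)^2\le u\,\mathrm{OPT}(v),\qquad \sum_{j\ge0}2^jD(2^{-j},v)^2\le(1+\sqrt2)^2\,\mathrm{OPT}(v).
$$

*Proof.* Let $\hat f$ be valid. For $z\in S^*(u,v)$, the estimates on $z$ and $v$ agree at all seeds $t\ge u$. Hence $\int_u^1\hat f(t,v)\,dt\in K(u,v)$, and so $D(u,v)\le\int_0^u\|\hat f(t,v)\|\,dt$. The first two claims follow by Cauchy–Schwarz.

For the third, let $h_i^2=\int_{I_i}\|\hat f(t,v)\|^2dt$. Cauchy–Schwarz on each interval gives

$$2^{j/2}D(2^{-j},v)\le\sum_{k\ge0}2^{-(k+1)/2}h_{j+k}.$$

The coefficients sum to $1+\sqrt2$, so the triangle inequality in $\ell_2$ proves the claim. ∎

An estimator does not know $f(v)$, so we need a substitute for it. For each outcome, fix $p$ in the closure of $f(S^*)$ and $q\in K$ that minimize $\|p-q\|$. The minimum is attained because $K$ is compact. We call $(p,q)$ the *anchor* of the outcome. Every $x\in K$ satisfies $x\preceq p$.

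**Lemma 2.2.** *For every $v$ consistent with the outcome and every $x\in K$, we have $\|p-q\|\le D(u,v)$ and $\|f(v)-x\|\le D(u,v)+\|p-x\|$.*

*Proof.* The first claim holds by the choice of the anchor. Let $x_v$ be a point of $K$ nearest to $f(v)$. Since $x_v\preceq p$, we have $0\preceq f(v)-x\preceq(f(v)-x_v)+(p-x)$. Now take norms. ∎

**The parameter $\kappa$.** Let $\mathcal E$ be the set of functionals that span extreme rays of the dual cone $C^*$. For polyhedral $C$, these define the facets. They generate $C^*$, so $x\preceq y$ if and only if $\varphi(x)\le\varphi(y)$ for all $\varphi\in\mathcal E$.

For $y,w\in C$, a *remainder* of $(y,w)$ is a vector $x\in C$ such that

$$\varphi(x)\le(\varphi(y)-\varphi(w))^+\quad\text{for all }\varphi\in\mathcal E.$$

The remainders form a compact set containing $0$, and they satisfy $x\preceq y$. A *best* remainder is one that minimizes $\|y-x\|$. We denote this minimum by $\rho(y,w)$ and define

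$$\kappa=\sup_{y,w\in C,\ w\ne0}\frac{\rho(y,w)}{\|w\|}.$$

Note that $\rho(y,0)=0$, and that taking $y=w$ shows $\kappa\ge1$. In an orthant, the remainder $(y-w)^+$ shows that $\kappa=1$.

We can estimate $\kappa$ from extreme rays. An *extreme vector* is a unit vector spanning an extreme ray of $C$. An extreme vector $e$ is *exposed* if some member of $C^*$ vanishes on $C$ exactly along the ray of $e$. Decomposing this member gives a finite set $\Phi_e\subset\mathcal E$ whose common zeros in $C$ are the multiples of $e$. Define

$$\Delta=\sup\left\{\frac{\varphi(g)}{\varphi(e)}:\ \varphi\in\mathcal E,\ g\text{ extreme},\ e\text{ exposed},\ \varphi(e)>0\right\}.$$

This is an inverse vertex–facet distance. Such quantities, and truncations like the one in the next proof, appear in the analysis of conditional gradient methods [2, 8].

**Lemma 2.3.** *We have $\Delta\le\kappa\le d^2\Delta$. Both parameters are finite if and only if $C$ is polyhedral.*

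*Proof.* Take $\varphi,g,e$ as in the definition, with $\varphi(g)>0$, and let $w=\frac{\varphi(e)}{\varphi(g)}g$. A remainder of $(e,w)$ is annihilated by $\Phi_e$ and by $\varphi$, so it is $0$. Thus $\kappa\ge1/\|w\|$, which proves $\kappa\ge\Delta$.

Suppose $C$ is not polyhedral. Straszewicz's theorem [12, Theorem 18.6] says that every extreme point of a compact convex set is a limit of exposed points. Applied to a base of $C$, it yields infinitely many exposed vectors, and hence distinct exposed $e,e'$ that are arbitrarily close. Some $\varphi\in\Phi_{e'}$ satisfies $0<\varphi(e)\le\|\varphi\|_*\|e-e'\|$, where $\|\cdot\|_*$ is the dual norm. Fix a basis $g_1,\dots,g_d$ of extreme vectors. There is $c_0>0$ with $\max_i\varphi(g_i)\ge c_0\|\varphi\|_*$ for all $\varphi\in C^*$. Hence $\Delta\ge c_0/\|e-e'\|$, and $\Delta=\infty$.

Suppose $C$ is polyhedral. Then $\Delta<\infty$ and all extreme vectors are exposed. Given $y,w\in C$, use Carathéodory's theorem to write $y=\sum_{i=1}^d\lambda_ie_i$ with $e_i$ extreme and $\lambda_i\ge0$. In such a decomposition of $w$, every coefficient is at most $\|w\|$. So with $\theta=d\Delta\|w\|$, we have $\varphi(w)\le\theta\varphi(e_i)$ whenever $\varphi\in\mathcal E$ and $\varphi(e_i)>0$.

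Put $x=\sum_i(\lambda_i-\theta)^+e_i$. If $\varphi(x)>0$, then some $i$ has $\lambda_i>\theta$ and $\varphi(e_i)>0$, and therefore $\varphi(y)-\varphi(x)\ge\theta\varphi(e_i)\ge\varphi(w)$. Thus $x$ is a remainder, and $\|y-x\|\le d\theta=d^2\Delta\|w\|$. ∎

## 3 Upper bounds on the universal ratio

Our first estimator uses the dyadic schedule of the J estimator [6]. Starting from $M_{-1}=0$, we choose vectors $M_j\in K(2^{-j},v)$, each determined by the outcome at seed $2^{-j}$, and set

$$\hat f(u,v)=2^{j+1}(M_j-M_{j-1})\qquad\text{for }u\in I_j. \tag{2}$$

For scalars, $M_j$ is the largest element of $K(2^{-j},v)$. In a general cone there may be no largest element, and the points nearest to $f(v)$ need not dominate $M_{j-1}$. Instead, we take the anchor $(p,q)$ at seed $2^{-j}$ and set

$$M_j=M_{j-1}+x,\qquad\text{where $x$ is a best remainder of }(p-M_{j-1},\,p-q). \tag{3}$$

**Theorem 3.1.** *If $\kappa<\infty$, the estimator (2)–(3) is valid and $24(\kappa+1)^2$-competitive.*

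*Proof.* Fix $v$, and write $K_j=K(2^{-j},v)$ and $D_j=D(2^{-j},v)$. By induction $M_{j-1}\in K_j$, so both vectors of the pair in (3) lie in $C$. For $\varphi\in\mathcal E$ and $z\in S^*(2^{-j},v)$, the definition of a remainder gives

$$\varphi(M_j)\le\max\{\varphi(M_{j-1}),\varphi(q)\}\le\varphi(f(z)).$$

Hence $M_j\in K_j$. Also $\|p-M_j\|\le\kappa\|p-q\|$, so Lemma 2.2 gives

$$\|f(v)-M_j\|\le(\kappa+1)D_j. \tag{4}$$

We have $0\preceq M_j-M_{j-1}\preceq f(v)-M_{j-1}$. The estimates therefore lie in $C$, and

$$
Q(\hat f,v)=\sum_{j\ge0}2^{j+1}\|M_j-M_{j-1}\|^2\le2\|f(v)\|^2+4(\kappa+1)^2\sum_{j\ge0}2^jD_j^2. \tag{5}
$$

By Lemma 2.1 and $\kappa\ge1$, this is at most $24(\kappa+1)^2\,\mathrm{OPT}(v)$. In particular $\hat f$ is integrable. Its integral is $\lim_j M_j$, which equals $f(v)$ by (4), since $D_j\to0$. ∎

The second estimator applies when the data is revealed at seed $\varepsilon$. It avoids incompatible lower bounds by using only one. Let $a=\sqrt\varepsilon$, let $(p,q)$ be the anchor at seed $a$, and set

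$$\hat f(u,v)=\frac qa\,\mathbf 1[u\le a]+\frac{f(v)-q}{\varepsilon}\,\mathbf 1[u\le\varepsilon]. \tag{6}$$

**Theorem 3.2.** *For every cone, the estimator (6) is valid and $9\varepsilon^{-1/2}$-competitive.*

*Proof.* Validity follows from $0\preceq q\preceq f(v)$. Lemma 2.2 gives $\|f(v)-q\|\le2D(a,v)$. By Lemma 2.1,

$$\sqrt{Q(\hat f,v)}\le\frac{\|f(v)\|}{\sqrt a}+\frac{2D(a,v)}{\sqrt\varepsilon}\le3\varepsilon^{-1/4}\sqrt{\mathrm{OPT}(v)}.\qquad∎$$

These two theorems give the upper bounds in (1). The dependence on both $\kappa$ and $\varepsilon$ disappears if the estimates need only be close to $C$.

**Theorem 3.3.** *For every cone, MEP and $\gamma\in(0,1)$, there is an unbiased $24(4+1/\gamma)^2$-competitive estimator that satisfies $\operatorname{dist}(\hat f,C)\le\gamma\|\hat f\|$ on every outcome.*

*Proof.* Use (2), with $M_j=q$ if $\|p-q\|\le\gamma\|q-M_{j-1}\|$ and $M_j=M_{j-1}$ otherwise. An increment $q-M_{j-1}$ is at distance $\|p-q\|$ from $p-M_{j-1}\in C$, which gives the distance bound.

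In both cases $M_j\in K_j$ and $\|p-M_j\|\le(1+1/\gamma)\|p-q\|$. Lemma 2.2 gives $\|f(v)-M_j\|\le(2+1/\gamma)D_j$ and $\|f(v)-q\|\le2D_j$. Hence $\|M_j-M_{j-1}\|\le(4+1/\gamma)D_{j-1}$ for $j\ge1$, while $\|M_0\|\le\|f(v)\|$. The proof of Theorem 3.1 now applies from (5) on, with $4+1/\gamma$ in place of $\kappa+1$. ∎

## 4 Lower bounds on the universal ratio

Our hard instances use coordinated PPS sampling on a finite domain $\{v_0,\dots,v_m\}$. Each $v_i$ has one nonzero entry, in position $i$. This entry is $a$ for $i=0$ and $\varepsilon$ for $i\ge1$, where $\varepsilon<a<1$. Seeds $u>a$ reveal nothing. Seeds in $(\varepsilon,a]$ reveal whether the data is $v_0$, and seeds $u\le\varepsilon$ reveal the data. We set

$$f(v_0)=w,\qquad f(v_i)=b_i\succeq w\quad(i\ge1).$$

To do well on $v_0$, an estimator must accumulate nearly all of $w$ on the uninformative seeds. We will choose the $b_i$ so that this blocks it from using a much better common lower bound $y$.

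**Lemma 4.1.** *Let $0\preceq y\preceq b_i$ for all $i\ge1$. If this MEP has a valid $c$-competitive estimator, then there are $s,x$ with*

$$0\preceq s\preceq w,\qquad x\in C,\qquad w-s+x\preceq b_i\quad(i\ge1), \tag{7}$$

$$\|s\|\le\sqrt{ca}\,\|w\|,\qquad \|b_1-w+s-x\|\le\sqrt c\,\Big(\|y\|\sqrt{\varepsilon/a}+\|b_1-y\|\Big). \tag{8}$$

*Proof.* The valid estimator $w+\mathbf 1[u\le\varepsilon](f(v)-w)/\varepsilon$ shows that $\mathrm{OPT}(v_0)\le\|w\|^2$. Formula (6), with $q=w$ on $v_0$ and $q=y$ on the other vectors, also defines a valid estimator. It shows that $\sqrt{\mathrm{OPT}(v_1)}\le\|y\|/\sqrt a+\|b_1-y\|/\sqrt\varepsilon$.

For the given estimator, let $s=\int_0^a\hat f(u,v_0)\,du$ and $x=\int_\varepsilon^a\hat f(u,v_1)\,du$. The integral over $(a,1]$ is $w-s$ on all data. Hence $\int_0^\varepsilon\hat f(u,v_i)\,du=b_i-w+s-x$ for $i\ge1$. All these integrals lie in $C$, which gives (7). Cauchy–Schwarz on $(0,a]$ and on $(0,\varepsilon]$ gives (8). ∎

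**An example with three data vectors.** Take the $2\times2$ semidefinite cone with the trace norm. For $\theta\in(0,1)$, let $a=\theta^6$, $\varepsilon=\theta^8$, and

$$
w=I,\qquad b_{1,2}=I+\begin{pmatrix}1&\pm\theta\\ \pm\theta&\theta^2\end{pmatrix},\qquad y=\begin{pmatrix}2-\theta&0\\0&1-\theta\end{pmatrix}.
$$

Then $y\preceq b_1,b_2$, with $\|y\|\le3$ and $\|b_1-y\|\le3\theta$. Evaluate the two inequalities $x\preceq b_i-I+s$ on the respective vectors $(\theta,\mp1)$ and add them. This gives $\theta^2\operatorname{tr}x\le\operatorname{tr}s$. Now (8) yields $1-2\theta\sqrt c\le6\theta\sqrt c$. Thus $c\ge1/(64\theta^2)$, which is unbounded as $\theta\to0$.

A more careful choice of $y$ and $w$ works for every cone and gives the lower bounds in (1).

**Theorem 4.2.** *For every cone and every $\varepsilon\in(0,1)$, with the convention $1/\infty=0$,*

$$R_\varepsilon(C)\ge\big(\kappa^{-1}+2\varepsilon^{1/4}\big)^{-2}.$$

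*Consequently $R(C)\ge\kappa^2$. Both bounds hold already for coordinated PPS sampling on finite domains.*

The main step is to find a pair for which holding back a fraction of $w$ gives access to only about the same fraction of $y$.

**Lemma 4.3.** *Let $0<k<\kappa$ and $\gamma>0$. There are $y,w\in C$, with $\|y\|=1$ and $0<\|w\|\le1/k$, that have the following property. If $0\preceq s\preceq w$, $x\in C$, and*

$$\varphi(x)\le\varphi(s)+(\varphi(y)-\varphi(w))^+\quad\text{for all }\varphi\in\mathcal E, \tag{9}$$

*then*

$$G(s,x):=\|y+s-x\|+(1+\gamma)\frac{\|s\|}{\|w\|}\ge1.$$

*Proof.* Suppose first that $\kappa<\infty$. By homogeneity, we can choose $y_0,w$ with $\rho(y_0,w)=1$ and $0<\|w\|\le\min\{1/k,(1+\gamma)/\kappa\}$. Let $x_0$ be a best remainder of $(y_0,w)$, and put $y=y_0-x_0$. Then $y\in C$ and $\|y\|=1$.

If $x'$ is a remainder of $(y,w)$, then $x_0+x'$ is a remainder of $(y_0,w)$. Indeed, for each $\varphi\in\mathcal E$, either $\varphi(x')=0$ or $\varphi(x_0+x')\le\varphi(y_0)-\varphi(w)$. Hence every remainder $x'$ of $(y,w)$ has $\|y-x'\|\ge1$.

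Given $s,x$, let $x'$ be a best remainder of $(x,s)$. By (9), it is also a remainder of $(y,w)$. Since $0\preceq y-x'\preceq(y+s-x)+(x-x')$, we obtain

$$1\le\|y+s-x\|+\kappa\|s\|\le G(s,x).$$

Now suppose that $\kappa=\infty$, so $\Delta=\infty$. Choose an exposed $e$, an extreme $g$, and $\varphi_0\in\mathcal E$ with $0<\varphi_0(e)\le\varphi_0(g)/k$. Put $\Phi=\Phi_e\cup\{\varphi_0\}$. Let $\eta\ge0$ be least such that some unit vector $y\in C$ satisfies

$$\varphi(y)\le\eta\,\varphi(g)\quad\text{for all }\varphi\in\Phi.$$

The vector $e$ shows that $\eta\le1/k$. The minimum is attained by compactness, and it is positive because $\Phi$ has no common zero in $C\setminus\{0\}$. Take a minimizer $y$ and put $w=\eta g$.

Since $g$ is extreme, $0\preceq s\preceq w$ forces $s=\delta w$ with $\delta\in[0,1]$. For $\varphi\in\Phi$, condition (9) reads $\varphi(x)\le\delta\eta\,\varphi(g)$. Minimality of $\eta$ gives $\|x\|\le\delta$. Therefore $\|y+s-x\|\ge\|y+s\|-\delta\ge1-\delta$, and $G(s,x)\ge1$. ∎

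*Proof of Theorem 4.2.* Take $y,w$ from Lemma 4.3, and let $U=\{b: b\succeq y,\ b\succeq w\}$. For $\varphi\in\mathcal E$, the conic program $\inf_{b\in U}\varphi(b)$ is strictly feasible and bounded below. Its value therefore equals that of its dual,

$$\max\{\varphi_1(y)+\varphi_2(w):\ \varphi_1,\varphi_2\in C^*,\ \varphi_1+\varphi_2=\varphi\}.$$

Extremality forces $\varphi_1$ and $\varphi_2$ to be multiples of $\varphi$, so this value is $\max\{\varphi(y),\varphi(w)\}$. It follows that (9) holds whenever $w-s+x\preceq b$ for all $b\in U$.

The pairs $(s,x)$ with $0\preceq s\preceq w$, $0\preceq x\preceq y+s$ and $G(s,x)\le1-\gamma$ form a compact set. By Lemma 4.3, each of them violates $w-s+x\preceq b$ for some $b\in U$. Violation is an open condition, so finitely many vectors $b_2,\dots,b_m\in U$ exclude them all. Add $b_1=y+w$, whose constraint is $x\preceq y+s$. Then (7) implies $G(s,x)>1-\gamma$.

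Apply Lemma 4.1 to this MEP with $a=\sqrt\varepsilon$. If a valid estimator is $c$-competitive, then

$$1-\gamma\le\sqrt c\,\big(\varepsilon^{1/4}+1/k+(1+\gamma)\varepsilon^{1/4}\big).$$

Let $\gamma\to0$ and $k\to\kappa$. For the bound on $R(C)$, also let $\varepsilon\to0$. ∎

### 4.1 The ratio for metric-valued estimates

For $r\ge3$ and $d=\binom r2$, the metric cone $\mathrm{MET}_r\subset\mathbb R^d$ is defined by the inequalities

$$T(i,j,k):=x(i,j)+x(j,k)-x(i,k)\ge0$$

over distinct points $i,j,k$. These inequalities are its facets. Its extreme rays were studied by Avis [1]. We use the maximum norm. Other entrywise $\ell_p$ norms change the ratio by a factor of at most $d^2$, which does not affect the following theorem.

**Theorem 4.4.** $R(\mathrm{MET}_r)=2^{\Theta(r^2)}$.

By (1) and Lemma 2.3, it suffices to show that $\Delta=2^{\Theta(r^2)}$. An extreme ray is cut out by $d-1$ independent triangle equations. By Cramer's rule and Hadamard's inequality, it has an integer generator with entries at most $3^{d/2}$. Every positive value of a functional $T$ on an extreme vector therefore lies in $[3^{-d/2},2]$, and $\Delta\le2\cdot3^{d/2}$.

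For the lower bound, we use tight triangles to double a slack $\Omega(r^2)$ times. Each point must take part in many doublings without creating unintended tight triangles. The next lemma arranges this by strict convexity, as in Behrend's construction [3].

**Lemma 4.5.** *For each $m\ge1$, there is a graph with at most $19m$ vertices and edge weights in $[10,11]$ that contains a walk $c_0,\dots,c_{8m^2}$ with the following properties. No edge is repeated. For $0<t<8m^2$, the vertices $c_{t-1}$ and $c_{t+1}$ are nonadjacent, and the unique lightest two-edge path between them passes through $c_t$.*

*Proof.* Take a prime $n\in(8m,16m]$. For each $s=m,\dots,2m-1$, form the path $0,s,\dots,(n-1)s$ in $\mathbb Z_n$, with edge weights $10+(s/2m)^2$. Put three new vertices before each path and concatenate the resulting sequences. Edges that touch a new vertex get weight 10. The graph consists of the edges of this walk. They are distinct, and there are at least $8m^2$ of them.

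Every cycle through a new vertex has length at least five. This proves the claim for consecutive triples that contain a new vertex.

Any other triple has the form $(i,i+s,i+2s)$. Its ends are nonadjacent, since $2m\le2s<4m$, and no new vertex is adjacent to both. A two-edge path between them thus has signed steps with $|s_1|,|s_2|<2m$ and $s_1+s_2\equiv2s\pmod n$. As $n>8m$, we get $s_1+s_2=2s$. Then $s_1^2+s_2^2$ is minimized only at $s_1=s_2=s$. Finally, truncate the walk to $8m^2$ edges. ∎

*Proof of Theorem 4.4.* Let $r\ge76$, $m=\lfloor r/76\rfloor$ and $L=4m^2$. Among the $r$ points, designate four copies of each vertex of the graph. For $1\le\ell\le L$, let $A^\ell_1,\dots,A^\ell_4$ be the copies of $c_{2\ell-1}$, and let $B^\ell_1,B^\ell_2,B^\ell_3$ be three copies of $c_{2\ell}$. Let $B^0_1=B^0_2=B^0_3=o$ be a single copy of $c_0$. Put

$$
E=(\{1,2\}\times\{1,2\})\cup(\{3,4\}\times\{2,3\}),\qquad
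E'=(\{1,4\}\times\{1,3\})\cup(\{2,3\}\times\{2,4\}),
$$

and let $\pi(1)=\pi(3)=1$ and $\pi(2)=3$.

The *short* pairs are those that appear in the coordinates

$$Y^\ell_{ij}=x(B^{\ell-1}_j,A^\ell_i)\quad(i\le4,\ j\le3),\qquad X^\ell_{ij}=x(A^\ell_i,B^\ell_j)\quad((i,j)\in E).$$

We *mark* two types of triangles:

- Type I: $(B^{\ell-1}_{\pi(j)},A^\ell_i,B^\ell_j)$, for $(i,j)\in E$ and $1\le\ell\le L$.
- Type II: $(A^\ell_i,B^\ell_j,A^{\ell+1}_{i'})$, for $(i,j)\in E$, $(i,i')\in E'$ and $1\le\ell<L$.

The two ends of a marked triangle form a *long* pair. By Lemma 4.5, no pair is both short and long, and different positions in the walk give different pairs.

*A metric whose tight triangles are exactly the marked ones.* Define $x^0$ as follows. A short pair gets the weight of its edge, a long pair gets the weight of its two-edge segment of the walk, and every other pair gets 15. All distances lie in $[10,22]$.

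Two sides of a triangle sum to at least 25 unless both are short. Two short sides sum to at least 20, which exceeds the third side unless that side is long. In this remaining case, Lemma 4.5 gives the triangle inequality, with equality exactly when the middle point is a copy of the middle vertex of the segment. Since each edge is traversed once, these are precisely the marked triangles.

*Doubling.* Let $T_0=T(o,A^1_1,B^1_1)$. Let $F$ be the face of $\mathrm{MET}_r$ on which all other marked triangles are tight. Define

$$
\delta^\ell_i=\begin{cases}X^\ell_{i1}-X^\ell_{i2},&i=1,2,\\ X^\ell_{i2}-X^\ell_{i3},&i=3,4,\end{cases}
\qquad Z_\ell=\delta^\ell_1-\delta^\ell_2-\delta^\ell_3+\delta^\ell_4.
$$

Write $Z_1=\sum_{(i,j)\in E}\sigma_{ij}X^1_{ij}$. The signs $\sigma_{ij}$ have zero row sums and zero column sums, so $Z_1=\sum_{(i,j)\in E}\sigma_{ij}T(o,A^1_i,B^1_j)$. Hence $Z_1=T_0$ on $F$.

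The two paths of type II over each long pair have equal length exactly when

$$
\big(Y^{\ell+1}_{i2}-Y^{\ell+1}_{i1},\ Y^{\ell+1}_{i3}-Y^{\ell+1}_{i2}\big)=
\begin{cases}(\delta^\ell_1,\delta^\ell_4),&i\text{ odd},\\ (\delta^\ell_2,\delta^\ell_3),&i\text{ even}.\end{cases} \tag{10}
$$

So on $F$, the numbers $W_i=Y^{\ell+1}_{i3}-Y^{\ell+1}_{i1}$ satisfy $W_1-W_2=W_3-W_4=Z_\ell$. The triangles of type I show that $X^{\ell+1}_{ij}+Y^{\ell+1}_{i\pi(j)}$ depends only on $j$. Therefore

$$\delta^{\ell+1}_1-\delta^{\ell+1}_2=W_1-W_2,\qquad \delta^{\ell+1}_4-\delta^{\ell+1}_3=W_3-W_4.$$

Adding these gives $Z_{\ell+1}=2Z_\ell$, and hence

$$Z_L=2^{L-1}T_0\quad\text{on }F. \tag{11}$$

*The functional $T_0$ is not identically zero on $F$.* Define $\xi\in\mathbb R^d$ level by level. Set $X^1_{11}=1$, and set all other pairs in the type I triangles of level 1 to zero. Given $X^\ell$, choose $Y^{\ell+1}$ to satisfy (10), and put $X^{\ell+1}_{ij}=-Y^{\ell+1}_{i\pi(j)}$. Give each remaining long pair the common length of its marked paths, and set all other coordinates to zero.

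Then $T_0(\xi)=1$, and all other marked functionals vanish on $\xi$. Unmarked triangles are strict at $x^0$. So for small $t>0$, the vector $x^0+t\xi$ lies in $F$ and has $T_0>0$.

The face $F$ is generated by extreme vectors of $\mathrm{MET}_r$, so one of them, $e$, has $T_0(e)>0$. The entries of $e$ lie in $[0,1]$, so $Z_L(e)\le4$. By (11),

$$0<T_0(e)\le2^{3-L}.$$

The cut metric that separates $A^1_1$ from all other points is an extreme vector with $T_0=2$. Hence $\Delta\ge2^{L-2}=2^{\Omega(r^2)}$. ∎

Like the scalar universal ratio, these bounds are worst cases over all functions $f$, and a particular distance function may admit a much smaller ratio. We have not optimized the absolute constants. For every non-polyhedral cone, Theorems 3.2 and 4.2 place $\sqrt\varepsilon\,R_\varepsilon(C)$ in $[1/4,9]$. We do not know whether it converges as $\varepsilon\to0$.
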